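# Binning and the Runge Phenomenon in Gaussian Kernel Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Yu (2006) proposed speeding up Gaussian kernel regularization by replacing $n$ observations with $m$ bin averages. Their theory covers periodic functions and the periodic kernel, and it asks for about as many bins as the estimator has degrees of freedom. We determine how many bins are needed without periodicity, for regression on an interval with equally spaced design, equal-width bins, Gaussian noise and $L^2$ loss.

For bounded analytic functions in a Bernstein ellipse, and for the unit ball of the Gaussian reproducing kernel space, the minimax risk on the full data is asymptotic to $\sigma^2D/n$ for an explicit effective dimension $D$. We prove a sharp threshold at $m=D^2/\log D$. A fixed factor above it, a binned Gaussian kernel estimator attains this risk, including the constant. A fixed factor below it, no estimator attains even the order. For analytic functions and $m$ proportional to $\log n$, we find the exact exponent of the minimax risk. The same proof gives the optimal exponential trade-off between accuracy and stability in the impossibility theorem of Platte, Trefethen and Kuijlaars, for symmetric Jordan domains with analytic boundary.

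On the Sobolev ball of order $k$, with at least two points per bin, the Shi–Yu estimator with the ordinary Gaussian kernel, a fixed bandwidth and the best deterministic penalty has maximal risk of exact order $n^{-2k/(2k+1)}+(m\log m)^{-k}+m^{-4}$. We also find its risk exponent for a range of polynomially shrinking bandwidths.

KEY WORDS: Analytic functions, Binning, Gaussian kernel, Hahn polynomials, Minimax risk, Runge phenomenon.

## 1 Introduction

Consider estimating a function $f$ on $I=[-1,1]$ from
$$y_i=f(x_i)+\epsilon_i,\qquad x_i=-1+(2i-1)/n,\quad i=1,\dots,n, \tag{1}$$
with independent $N(0,\sigma^2)$ errors. Gaussian kernel regularization minimizes the residual sum of squares plus a multiple of the squared norm in the reproducing kernel Hilbert space (RKHS) of $\exp\{-(s-t)^2/2\omega^2\}$. A direct solution costs $O(n^3)$ operations.

In the statistics literature, Lin and Brown (2004) showed that the periodic version of this method is rate optimal on periodic Sobolev classes, even with $\omega$ fixed, and asymptotically minimax on classes of infinitely smooth periodic functions. Lin and Reimherr (2025) obtained optimal Sobolev rates for the ordinary kernel with fixed bandwidth and unbinned data. Estimation of analytic functions on an interval is treated by Ibragimov (2001), and noiseless approximation in the Gaussian RKHS by Karvonen and Suzuki (2022).

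Shi and Yu (2006) cut the cost of the fit to $O(m^3)$ by averaging within $m$ bins. In the periodic setting they arrive at $m$ of order $n^{1/(2k+1)}$ for Sobolev smoothness $k$, and of order $(\log n)^{1/2}$ for the ball of the periodic RKHS. They assert a similar result for analytic functions. The ordinary kernel, which is the one used in practice, appears only in their experiments.

In the numerical analysis literature, equally spaced data are known to behave much worse on an interval than on a circle. A polynomial of degree $N$ that is bounded at $m$ equally spaced points can be exponentially large in $N^2/m$ between them (Coppersmith and Rivlin 1992, sharpened by Rakhmanov 2007). Gaussian interpolants show the same Runge phenomenon (Platte and Driscoll 2005). Platte, Trefethen and Kuijlaars (2011) proved that any method converging exponentially on analytic functions from such samples is exponentially ill-conditioned, with an unspecified exponent. Extensions and stable constructions are given by Adcock, Platte and Shadrin (2019), Demanet and Townsend (2019), and Adcock and Shadrin (2023). To our knowledge, neither the optimal exponent nor the minimax risk from bin averages on an interval has been determined.

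In this paper we determine both, and then analyze the Shi–Yu estimator with the ordinary kernel. Section 2 introduces the estimators and function classes. Section 3 gives finite-sample bounds for recovering a polynomial from its bin averages. Their error factors are powers of $1+N^2/m$ rather than of $N$, which is the precision a sharp threshold requires.

Section 4 contains the main results. Theorem 2 shows, for the Bernstein ellipse class and the RKHS ball, that the minimax risk from $m\gg D$ bins is
$$\frac{\sigma^2}{n}\Big\{(1+o(1))D+e^{(1+o(1))D^2/m}\Big\}.$$
For the RKHS ball the threshold is therefore $(\log n)^2/(\log\log n)^3$ bins. Theorem 3 shows that for analytic functions no constant multiple of $\log n$ bins gives risk $n^{-1+o(1)}$, and it identifies the exponent. These two results constrain every estimator.

Theorems 4 and 5 concern the Shi–Yu estimator on Sobolev balls, where $D=n^{1/(2k+1)}$. For $k\le3$ and fixed bandwidth, it keeps the minimax rate if and only if $m\gtrsim D^2/\log D$. For bandwidths between $1/D$ and $1$, the boundary requires $\min(D^2,\omega^2D^3)$ bins, up to subpolynomial factors. Section 5 summarizes, and the longer proofs are in the appendix.

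## 2 Gaussian Kernel Regularization on an Interval

### 2.1 Nonparametric Regression with Binned Data

Let $m$ divide $n$. Cut $I$ into $m$ equal bins with centers $c_j$, and let $\bar y_j$ be the mean response in bin $j$. Write
$$\|f\|^2=\tfrac12\int_If^2,\qquad \|v\|_m^2=\frac1m\sum_jv_j^2 .$$
A function inside $\|\cdot\|_m$ stands for its values at the centers. Let $Af$ be the vector of integral means of $f$ over the bins. When vectors are identified with step functions, $A$ is an orthogonal projection. The polynomials of degree less than $N$ form the space $\mathcal P_N$. The positive constants $c,C$ may change from line to line.

Let $\mathcal H$ be the Gaussian RKHS with bandwidth $\omega$. We study two estimators:
$$\hat f_\lambda=\arg\min_f\ \|\bar y-f\|_m^2+\lambda\|f\|_{\mathcal H}^2,\qquad \tilde f_\lambda=\arg\min_f\ \|\bar y-Af\|_m^2+\lambda\|f\|_{\mathcal H}^2 .$$
The first is the estimator of Shi and Yu. The second compares averages with averages. Each requires one $m\times m$ linear system.

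Write either estimator as $S\bar y$. Its integrated variance is $\sigma^2\|S\|_{HS}^2/n$, with the Hilbert–Schmidt norm taken from $\|\cdot\|_m$ to $\|\cdot\|$. Let $E$ be evaluation at the centers for $\hat f_\lambda$, and $E=A$ for $\tilde f_\lambda$. Then $ES$ is a symmetric contraction. For $g\in\mathcal H$, the function $h=g-SEg$ solves $(E^*E+\lambda)h=\lambda g$. Hence
$$\lambda\|Sv\|_{\mathcal H}^2\le\|v\|_m^2,\qquad \|Eh\|_m^2+\lambda\|h\|_{\mathcal H}^2\le\lambda\|g\|_{\mathcal H}^2 , \tag{2}$$
where the first inequality compares the minimizer with $f=0$.

### 2.2 Function Classes and Approximation Properties

We use three classes.

- $\mathcal A(\Omega)$ consists of the functions that are analytic and bounded by one in a domain $\Omega\supset I$, and real on $I$. The standard case is the Bernstein ellipse $\Omega_\rho$, with foci $\pm1$ and semi-axes summing to $\rho>1$.
- $\mathcal G$ is the unit ball of $\mathcal H$, for a fixed $\omega$.
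- $\mathcal W^k=\{f:\sum_{j\le k}\|f^{(j)}\|^2\le1\}$, for an integer $k\ge1$.

By Bernstein's theorems (see Trefethen 2013), each $f\in\mathcal A(\Omega_\rho)$ is uniformly within $C\rho^{-N}$ of $\mathcal P_N$ on $I$. Also, each $p\in\mathcal P_N$ satisfies $\sup_{\Omega_\rho}|p|\le\rho^N\|p\|_\infty\le N\rho^N\|p\|$.

Put $w(x)=e^{-x^2/2\omega^2}$. By Steinwart, Hush and Scovel (2006),
$$\Big\|w\sum_jb_jx^j\Big\|_{\mathcal H}^2=\sum_jj!\,\omega^{2j}b_j^2 . \tag{3}$$
The norm is translation invariant, and in the Fourier domain its weight is a constant times $\omega^{-1}e^{\omega^2\xi^2/2}$. Products of $w$ and a polynomial also serve as comparison functions in Lin and Reimherr (2025).

**Lemma 1.** *Let $0<\omega\le\omega_0$.*

*(a) On an interval of half-length $\ell$, each $f\in\mathcal H$ is uniformly within $\{e\ell/(\omega\sqrt M)\}^M\|f\|_{\mathcal H}$ of $\mathcal P_M$.*

*(b) For $p\in\mathcal P_N$ let $T_Mp=pw\sum_{j<M}(x^2/2\omega^2)^j/j!$. Then $|T_Mp-p|\le\{e/(2\omega^2M)\}^M|p|$ on $I$, and*
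$$\|T_Mp\|_{\mathcal H}\le e^{C(N+M)+1/(2\omega^2)}(N+2M)^{(N+2M)/2}\|p\|.$$

*(c) For $f\in\mathcal W^k$ and $N\ge2$, there is $p\in\mathcal P_N$ such that $r=f-p$ satisfies $\|r/\sqrt{1-x^2}\|\le CN^{-k}$ and $\|r'\|\le CN^{1-k}$.*

## 3 The Structure of Bin Averaging on Polynomials

On the circle, trigonometric functions diagonalize the problem. On the interval we use Hahn polynomials. For $0\le l<m$ define
$$Q_l(z)=\sum_{i\le l}(-1)^ia_{li}\binom zi,\qquad a_{li}=\frac{\binom li\binom{l+i}i}{\binom{m-1}i},\qquad \Gamma_l=\prod_{i=1}^l\frac{m+i}{m-i}.$$
Let $F_l(z)=\sum_i(-1)^ia_{li}\binom z{i+1}$, so that $F_l(0)=0$ and $F_l(z+1)-F_l(z)=Q_l(z)$.

The next lemma restates the orthogonality relation, difference equation, shift formula and recurrence in Koekoek, Lesky and Swarttouw (2010, Section 9.5).

**Lemma 2.** *We have $m^{-1}\sum_{j=0}^{m-1}Q_l(j)Q_{l'}(j)=\delta_{ll'}\Gamma_l/(2l+1)$ and*
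$$l(l+1)F_l(z)=z(z-m)\{Q_l(z)-Q_l(z-1)\}. \tag{4}$$
*For $l\ge1$, the difference $Q_l(z)-Q_l(z-1)$ is a multiple of $\pi_{l-1}(1-2z/m)$, where $\pi_0=1$, $\pi_1=x$, and*
$$\pi_{j+1}=x\pi_j-\beta_j\pi_{j-1},\qquad\beta_j=\frac{j(j+2)}{(2j+1)(2j+3)}\Big(1-\frac{(j+1)^2}{m^2}\Big).$$

With $z=m(1-x)/2$, put
$$q_l(x)=\sqrt{(2l+1)/\Gamma_l}\;Q_l(z-\tfrac12),\qquad p_l(x)=\sqrt{(2l+1)/\Gamma_l}\;F_l'(z).$$
The $q_l$ are orthonormal for $\|\cdot\|_m$, and the bin averages of $p_l$ are the values $q_l(c_j)$. Both polynomials have degree $l$ and the parity of $l$.

**Proposition 1.** *For $x\in I$ and $z=m(1-|x|)/2$,*
$$|q_l(x)|\le(2z+1)\sqrt{(2l+1)\Gamma_l},\qquad |p_l(x)|\le(1+l\sqrt{z/m})\sqrt{(2l+1)\Gamma_l}.$$
*Moreover, $q_l(1)^2\ge\Gamma_l/(2l+1)$ and $\|p_l\|^2\ge c\,m^{-1}(1+l^2/m)^{-3}(2l+1)\Gamma_l$.*

Let $V(N)=\sum_{l<N}\|p_l\|^2$. This is the sum of the inverse squared singular values of $A$ on $\mathcal P_N$. Thus $\sigma^2V(N)/n$ is the variance of polynomial least squares fitted to the bin averages.

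**Theorem 1.** *Let $1\le N\le m$, $u=1+N^2/m$ and $\Gamma=\Gamma_{N-1}$.*

*(a) For every $\varepsilon\in(0,1)$,*
$$\max\{N,\ cu^{-3}\Gamma\}\le V(N)\le(1+\varepsilon)N+C_\varepsilon u^3\Gamma .$$

*(b) Call the $\lceil u\rceil$ bins nearest to each endpoint the edge. For $p\in\mathcal P_N$,*
$$\|p\|^2\le C\|p\|_m^2+C\frac um\max_{\rm edge}p^2\le Cu^3\Gamma\|p\|_m^2 .$$

The proofs are in the appendix. From the product formula,
$$\frac{N(N-1)}m\le\log\Gamma\le N\log4,\qquad \log\Gamma=\frac{N(N-1)}m\Big\{1+O\Big(\frac{N^2}{m^2}\Big)\Big\}\ \text{ if }N\le \frac m2. \tag{5}$$
So the boundary adds about $e^{N^2/m}$ to the $N$ degrees of freedom. The two terms balance at $m=N^2/\log N$.

## 4 Asymptotic Risk of Binned Estimators

Let $R(n,m)=\inf_{\check f}\sup_{f\in\mathcal F}\mathbb E\|\check f-f\|^2$, where the infimum is over all estimators based on $\bar y$. The full data correspond to $m=n$.

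### 4.1 A Sharp Threshold for the Number of Bins

**Theorem 2.** *Let $\mathcal F=\mathcal A(\Omega_\rho)$ and $D=\log n/(2\log\rho)$, or let $\mathcal F=\mathcal G$ and $D=\log n/\log\log n$. If $m/D\to\infty$, then*
$$R(n,m)=\frac{\sigma^2}{n}\Big\{(1+o(1))D+e^{(1+o(1))D^2/m}\Big\}. \tag{6}$$
*With $\omega$ fixed and a suitable $\lambda$, the maximal risk of $\tilde f_\lambda$ has the same form. For any sequence $m=m_n$,*
$$\frac{R(n,m)}{R(n,n)}\to\begin{cases}1&\text{if }\liminf m\log D/D^2>1,\\ \infty&\text{if }\limsup m\log D/D^2<1.\end{cases}$$

**Proof:** Fix a small $\eta>0$. For $N\asymp D$ take $T=T_M$ with $M=\lceil\eta N/2\rceil$. On $\mathcal P_N$, Lemma 1(b) gives
$$\|Tp-p\|\le e^{-cD\log D}\|p\|,\qquad\|Tp\|_{\mathcal H}\le D^{(1+\eta+o(1))N/2}\|p\|. \tag{7}$$
For the class $\mathcal G$, note that $D^D=n^{1+o(1)}$.

*Lower bound.* Let $N=\lfloor(1-2\eta)D\rfloor$. Put $\mathcal X=\mathcal P_N$ for the ellipse and $\mathcal X=T\mathcal P_N$ for $\mathcal G$. By Bernstein's bound or (7), $\mathcal F$ contains the $L^2$ ball of radius $\delta=n^{-1/2+\eta/3}$ in $\mathcal X$ for large $n$.

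By Markov's inequality for polynomials, the map $f\mapsto\mathbb E\bar y$ differs from $A$ on $\mathcal X$ by at most $CN^3/n$ in norm. Its singular values $\mu_1,\dots,\mu_N$ therefore differ from those of $A$ on $\mathcal P_N$ by at most $CN^3/n+Ce^{-cD\log D}$.

In singular coordinates we observe $\mu_i\theta_i$ with independent noise of variance $\sigma^2/n$. The van Trees inequality (Tsybakov 2009), with a product cosine-squared prior on $|\theta_i|\le\delta/\sqrt N$, gives
$$R(n,m)\ge\sum_i\big(n\mu_i^2/\sigma^2+\pi^2N/\delta^2\big)^{-1}. \tag{8}$$
If $m/D\to\infty$, then $V(N)=e^{o(D)}=n^{o(1)}$. All singular values of $A$ on $\mathcal P_N$ are at least $V(N)^{-1/2}$, so (8) yields $R(n,m)\ge(1-o(1))\sigma^2V(N)/n$.

If $m=O(D)$, the smallest $\mu_i$ is at most $e^{-cD}$. This follows from Theorem 1 when $m\ge N$, and from a dimension count when $m<N$. Then (8) gives $nR(n,m)/D\to\infty$.

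*Upper bound.* Let $\lambda=D^{-(1+4\eta)D}$, $N=\lceil(1+5\eta)D\rceil$ and $V=V(N)$. Let $\Pi$ be the $L^2$ projection onto $\mathcal P_N$. By Lemma 1(a), $\|h-\Pi h\|\le\theta\sqrt\lambda\|h\|_{\mathcal H}$ with $\theta=e^{-cD\log D}$. Since $\|p\|\le\sqrt V\|Ap\|$ on $\mathcal P_N$,
$$\|h\|\le\sqrt V\big(\|Ah\|+2\theta\sqrt\lambda\|h\|_{\mathcal H}\big),\qquad h\in\mathcal H. \tag{9}$$

By (2), $A\Pi S$ has norm at most $1+\theta$, so $\|\Pi S\|_{HS}^2\le(1+\theta)^2V$. Applying Lemma 1(a) to each remaining Legendre coefficient gives
$$\|S-\Pi S\|_{HS}^2\le\lambda^{-1}\sum_{j\ge N}\{e/(\omega\sqrt j)\}^{2j}=o(1).$$
The variance is thus at most $(1+o(1))\sigma^2V/n$.

For each $f\in\mathcal F$ there is $g\in\mathcal H$ with $\|f-g\|+\sqrt\lambda\|g\|_{\mathcal H}\le Cn^{-1/2-\eta/3}$. For $\mathcal G$ take $g=f$. For the ellipse apply $T$ to the best approximation from $\mathcal P_{\lceil(1+\eta)D\rceil}$ and use (7). Both classes are uniformly Lipschitz, so $\|\mathbb E\bar y-Af\|_m\le C/n$. Now write
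$$f-S\,\mathbb E\bar y=(f-g)+(g-SAg)+S(Ag-\mathbb E\bar y).$$
By (2) and (9), the squared bias is at most $CVn^{-1-2\eta/3}=o(V/n)$.

Insert Theorem 1(a) and (5) into the two bounds, and let $\eta$ and $\varepsilon$ tend to zero slowly. Where $D^2/m\to\infty$, the constants and powers of $u$ are absorbed in the exponent. Where $D^2/m$ is bounded, the boundary term is $o(D)$. This proves (6). The threshold follows by passing to subsequences. □

The loss comes from the equal widths, and it disappears if the bins narrow toward the endpoints.

**Proposition 2.** *For the classes of Theorem 2, cut $I$ at the points $\cos(\pi j/m)$, and weight each bin by its length in $\tilde f_\lambda$. If $m/D\to\infty$ and $m^2=o(n)$, a suitable $\lambda$ gives maximal risk $(1+o(1))\sigma^2D/n$.*

**Proof:** In the variable $\vartheta=\arccos x$, each bin has length $\pi/m$ and carries the concave weight $\sin\vartheta$. For a concave weight on an interval of length $\ell$, the Poincaré constant is at most $\ell^2/\pi^2$ (Payne and Weinberger 1960). Hence, for $p\in\mathcal P_N$,
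$$\|p-Ap\|^2\le m^{-2}\|\sqrt{1-x^2}\,p'\|^2\le (N/m)^2\|p\|^2 .$$
So the analogue of $V(N)$ is at most $N/(1-N^2/m^2)$. The bin counts are proportional to the lengths up to a factor $1+o(1)$, and the upper bound in the last proof applies unchanged. □

### 4.2 Logarithmically Many Bins

Let $\Omega\supset I$ be a Jordan domain with analytic boundary, symmetric about the real axis. Let $\phi$ map it conformally onto the unit disc, with $\phi$ real on $I$. For $y\in I$ and measurable $\psi:I\to[0,1]$, put
$$b(x,y)=\frac{\phi(x)-\phi(y)}{1-\phi(x)\phi(y)},\qquad U^\psi(x)=-\frac12\int_I\log|b(x,y)|\,\psi(y)\,dy .$$
Define
$$\Phi(t)=\max\Big\{\min_IU^\psi:\ 0\le\psi\le1,\ \max_IU^\psi\le t\Big\}.$$
The maximum exists because $\psi\mapsto U^\psi$ is compact from $L^2$ to $C(I)$. The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$ and largest value $a_*=\min_IU^1$.

Equilibrium problems with a cap on the density are due to Rakhmanov (1996) and Dragnev and Saff (1997). Beckermann and Gryson (2010) treat a version for rational functions. Interpolation on a subset of an equally spaced grid appears in Boyd and Xu (2009).

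**Theorem 3.** *Let $\mathcal F=\mathcal A(\Omega)$ with $\Omega$ as above, and let $\log n/(2m)\to t\in(0,\infty)$. Then*
$$R(n,m)=n^{-\Phi(t)/t+o(1)},\qquad\text{and}\qquad 0<\Phi(t)<t .$$

**Proof:** *Choice of nodes.* Let $\tau_j=-1+2j/m$, $0\le j\le m$, be the bin endpoints. Given $\psi$, put $W(x)=\frac m2\int_{-1}^x(1-\psi)$. For $j\geq1$, discard $\tau_j$ when $\lfloor W(\tau_j)\rfloor>\lfloor W(\tau_{j-1})\rfloor$, and let $Z$ be the set of remaining endpoints. Then $m^{-1}\sum_{z\in Z}\delta_z$ converges weakly to $\psi\,dx/2$. Every discarded point is within $2/m$ of the support of $1-\psi$.

Let $B=\prod_{z\in Z}b(\cdot,z)$ and $B_z=B/b(\cdot,z)$. The function $\log|b(x,y)|-\log|x-y|$ is continuous on $I^2$. The nodes with $1/m\le|z-x|\le\eta$ contribute $O(\eta\log(1/\eta))+o(1)$ to $m^{-1}\sum_z\log|b(x,z)|$, and each contributes $O(m^{-1}\log m)$. Therefore, uniformly,
$$|B(c_j)|=e^{-mU^\psi(c_j)+o(m)},\qquad|B_z(z)|=e^{-mU^\psi(z)+o(m)} .$$
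Also, any product of all but at most two of the factors has modulus at most $e^{-mU^\psi(x)+o(m)}$ on $I$.

*Upper bound.* For bounded analytic $F$ set
$$\mathcal LF(x)=\sum_{z\in Z}F(z)\frac{B_z(x)}{B_z(z)}\,\frac{1-\phi(z)^2}{1-\phi(z)\phi(x)} .$$
The residue theorem in the disc gives $F-\mathcal LF=Bh$, where $h$ is the Cauchy integral of $F/B$ over the unit circle. Since $|B|=1$ there, $|h|+|h'|\le C\sup_\Omega|F|$ on $I$.

Choose $\psi$ attaining $\Phi(t)$. Then on $I$ both $F-\mathcal LF$ and its derivative are bounded by $e^{-m\Phi(t)+o(m)}\sup_\Omega|F|$. The map $\mathcal L$ and its derivative amplify errors at the nodes by at most $e^{m(t-\Phi(t))+o(m)}$.

For $f\in\mathcal F$, the primitive $F=\int_{-1}^xf$ is bounded by $C$ on $\Omega$. The partial sums $\frac2m\sum_{i\le j}\bar y_i$ estimate $F(\tau_j)$ with root mean square error $O(n^{-1/2})=e^{-mt+o(m)}$. Applying $\mathcal L$ to them and differentiating gives risk at most $e^{-2m\Phi(t)+o(m)}$.

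*Lower bound.* Now let $\psi$ minimize $\int(U^\psi-2t)\psi$ over $0\le\psi\le1$. The first-order conditions and continuity give $U^\psi\ge t$ on the support of $1-\psi$, and $U^\psi\le t$ on the support of $\psi$. By the maximum principle, $U^\psi\le t$ everywhere, so $\min_IU^\psi\le\Phi(t)$. The corresponding $B$ satisfies
$$\max_j|B(\tau_j)|\le e^{-mt+o(m)},\qquad\max_I|B|\ge e^{-m\Phi(t)-o(m)}. \tag{10}$$
Moreover $B(-1)=0$, and $|B'|\le Cm$ on $\Omega$. For a suitable $\theta=e^{-o(m)}$, the functions $\pm\theta B'$ lie in $\mathcal F$ and have expected bin means of size $O(n^{-1/2})$. The two data distributions thus have bounded Kullback–Leibler divergence, while $\|\theta B'\|\ge e^{-m\Phi(t)-o(m)}$. The two-point bound completes the proof of the rate.

*Strict inequalities.* A small constant $\psi$ shows that $\Phi(t)>0$. If $\Phi(t)=t$, then some $U^\psi$ equals $t$ on $I$. The maximum principle on $\Omega\setminus I$ gives $t-U^\psi(x)\ge c\log|x+\sqrt{x^2-1}|$, so $t-U^\psi(1+s)\ge c\sqrt s$ for small $s>0$. But the potential of a bounded density has modulus of continuity $O(s\log(1/s))$, a contradiction. □

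The same construction identifies the exponent in the theorem of Platte, Trefethen and Kuijlaars.

**Corollary 1.** *Let $\Omega$ be as above. Let $\Psi_m$ map the values at $\tau_0,\dots,\tau_m$ into $C(I)$, with Lipschitz constant $\kappa_m$ for the sup norms. Suppose that its sup-norm error on $\mathcal A(\Omega)$ is at most $e^{-am+o(m)}$, where $a>0$. Then $a\le a_*$, and with $t_a=\min\{t:\Phi(t)=a\}$,*
$$\kappa_m\ge e^{m(t_a-a)-o(m)} .$$
*For every $a\in(0,a_*]$, there are linear maps that attain this accuracy and this bound on $\kappa_m$.*

**Proof:** Compare $\Psi_m$ on the functions $0$ and $B$. The choice $\psi\equiv1$ makes $B$ vanish at every node, which gives $a\le a_*$. For $t<t_a$, (10) gives $\kappa_m\ge e^{m(t-\Phi(t))-o(m)}$, and we let $t\uparrow t_a$. The map $\mathcal L$ for $t=t_a$ attains both bounds. □

### 4.3 Asymptotic Rates on Sobolev Balls

We turn to the estimator of Shi and Yu. Assume $m\ge2$ and $n/m\ge2$, and let
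$$R_k(n,m,\omega)=\inf_{\lambda>0}\ \sup_{f\in\mathcal W^k}\mathbb E\|\hat f_\lambda-f\|^2 .$$

**Theorem 4.** *For fixed $\omega$, $k$ and $\sigma$, uniformly in $n$ and $m$,*
$$R_k(n,m,\omega)\asymp n^{-2k/(2k+1)}+(m\log m)^{-k}+m^{-4}.$$

For $k=1$ the minimax rate thus needs $m\gtrsim n^{2/3}/\log n$, where the periodic theory asks for $n^{1/3}$.

The term $m^{-4}$ does not come from the boundary. It arises because $\hat f_\lambda$ treats a bin average as the value at the bin center. It is also present on the circle, where averaging damps a fixed frequency by a factor that falls short of one by order $m^{-2}$. Shi and Yu replace this factor by its limit, so their bin counts for $k>2$ require the damping to be corrected.

**Theorem 5.** *Let $\omega=n^{-a}$ and $m=n^{b+o(1)}$, with $b\le1$ and $0\le a<\min\{b,1/(2k+1)\}$. Then $R_k(n,m,\omega)=n^{-\gamma+o(1)}$, where*
$$\gamma=\min\Big\{\frac{2k}{2k+1},\ \ 4b,\ \ \max\Big(kb,\ \frac{2k(b+2a)}3\Big)\Big\}.$$

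Both proofs are in the appendix. With $D=n^{1/(2k+1)}$, the minimax exponent is attained exactly when
$$m\ge n^{-o(1)}\max\big\{D^{k/2},\ \min(D^2,\omega^2D^3)\big\}.$$
On this scale, shrinking the bandwidth saves no bins until $\omega$ falls below $D^{-1/2}$. The boundary requirement approaches the periodic count $D$ only as $\omega$ approaches $1/D$.

## 5 Summaries

On an interval, equal-width binning can cost far more than the periodic theory suggests. For the Bernstein ellipse class and the Gaussian RKHS ball, the threshold for all estimators is $D^2/\log D$ bins, whereas cosine-spaced bins suffice as soon as $m/D\to\infty$. For Sobolev balls, our lower bounds concern the Gaussian kernel estimator only, and the cost depends on its bandwidth.

The results are one-dimensional, use squared error, and choose $\lambda$ with knowledge of the class. We have not described the critical window $m\sim D^2/\log D$ or the logarithmic factors in Theorem 5.

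## Appendix

**Proof of Lemma 1:** (a) The reproducing property gives $|f^{(M)}|^2\le(2M-1)!!\,\omega^{-2M}\|f\|_{\mathcal H}^2\le M^M\omega^{-2M}\|f\|_{\mathcal H}^2$. Use Taylor's theorem and $M!\ge(M/e)^M$.

(b) A Poisson variable with mean $\mu$ is at least $M$ with probability at most $\mu^M/M!$, which gives the first bound. The polynomial $T_Mp/w$ has degree less than $N+2M$, and its coefficients have absolute sum at most $e^{CN+1/(2\omega^2)}\|p\|$. Apply (3).

(c) Let $p(-1)=f(-1)$, and let $p'$ be the $L^2$ projection of $f'$ onto $\mathcal P_{N-1}$. Jackson's inequality gives $\|r'\|\le CN^{1-k}$. The primitives from $-1$ of the orthonormal Legendre polynomials of degrees $j\ge1$ are orthogonal for the weight $(1-x^2)^{-1}$, with squared norms $1/\{j(j+1)\}$. This gives the other bound. □

**Proof of Proposition 1:** The case $l=0$ is immediate, so let $l\ge1$. By parity we may take $x\ge0$. The Chu–Vandermonde identity gives $\sum_ia_{li}=Q_l(-1)=\Gamma_l$, so $F_l(-1)=-\Gamma_l$. Evaluating (4) at $z=-1$ gives
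$$\sum_i(i+1)a_{li}=Q_l(-2)=\Gamma_l\{1+l(l+1)/(m+1)\}. \tag{11}$$

Let $\chi_j$ be the monic Chebyshev polynomials of the second kind, whose recurrence coefficient is $1/4$. Variation of constants gives
$$\pi_j=\chi_j+\sum_{i=1}^{j-1}(\tfrac14-\beta_i)\,\chi_{j-1-i}\,\pi_{i-1}.$$
We have $\beta_i\le1/4$, and $|\chi_j(x)|\le\chi_j(s)$ whenever $s\ge1$ and $|x|\le s$. By induction, $|\pi_j(x)|\le\pi_j(s)$ in the same range.

Take $s=1+2/m$. By Lemma 2, $F_l(z)=z(m-z)Y(z)$ for a polynomial $Y$ with $|Y|\le Y(-1)=\Gamma_l/(m+1)$ on $[-1,m+1]$. Thus $|F_l(z)|\le|z|\Gamma_l$ there, which bounds $Q_l(z-\frac12)=F_l(z+\frac12)-F_l(z-\frac12)$ as claimed. Bernstein's inequality $\sqrt{z(m-z)}\,|Y'|\le l\max_{[0,m]}|Y|$ gives $|F_l'(z)|\le(1+l\sqrt{z/m})\Gamma_l$.

Next, $Q_l(-\frac12)=\sum_ia_{li}\binom{2i}i4^{-i}\ge\Gamma_l/(2l+1)$. Finally, $(-1)^i\binom{1/2}{i+1}\ge c(i+1)^{-3/2}$. Jensen's inequality and (11) give $F_l(\frac12)\ge c\Gamma_l(1+l^2/m)^{-3/2}$. The bound on $\|p_l\|$ follows from $\int_0^1F_l'^2\ge F_l(\frac12)^2$. □

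**Proof of Theorem 1:** Since $(m-l)\Gamma_l=(m+l)\Gamma_{l-1}$, the following sum telescopes:
$$\sum_{l<N}(2l+1)\Gamma_l=(m+N)\Gamma-m. \tag{12}$$
The lower bound in (a) follows from (12), Proposition 1 and $\|p_l\|\ge\|Ap_l\|=1$.

Outside the $J$ bins nearest to each endpoint, $1-x^2\ge2J/m$. On each bin the Poincaré constant is $(2/\pi m)^2$. The Legendre equation gives $\|\sqrt{1-x^2}\,p'\|\le N\|p\|$ on $\mathcal P_N$. Therefore
$$\|p-Ap\|^2\le\frac{N^2}{4mJ}\|p\|^2+\frac{8J}m\max p^2, \tag{13}$$
where the maximum is over those end bins. Wirtinger's inequality on half-bins gives the same bound when $Ap$ is replaced by the values at the centers.

For the upper bound in (a), take $J=\lceil u/\varepsilon\rceil$ and use $\|p_l\|^2=1+\|p_l-Ap_l\|^2$. On the end bins, $p_l^2\le C_\varepsilon u^2(2l+1)\Gamma_l$. Summing with (12) gives $(1-\varepsilon/4)V(N)\le N+C_\varepsilon u^3\Gamma$.

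The first inequality in (b) follows from the center version of (13) with $J=\lceil u\rceil$. The second follows because $p^2\le\|p\|_m^2\sum_{l<N}q_l^2\le Cu^2m\Gamma\|p\|_m^2$ on the edge. □

**Preliminaries for Theorems 4 and 5:** From now on, $S$ is the operator of $\hat f_\lambda$. Extend $f\in\mathcal W^k$ to the line with bounded Sobolev norm. Let $\bar f(x)$ be the average of $f(x+s)$ over the offsets $s$ of the design points from their bin center.

Then $\mathbb E\bar y_j=\bar f(c_j)$, and $\bar f$ has bounded Sobolev norm. The offsets are symmetric, with mean square $\varsigma^2\asymp m^{-2}$, so $\|\bar f-f\|\le Cm^{-\min(k,2)}$. We will also use the elementary bound
$$r(c_j)^2\le2\,\mathrm{ave}_j(r^2)+8m^{-2}\,\mathrm{ave}_j(r'^2), \tag{14}$$
where $\mathrm{ave}_j$ is the integral mean over bin $j$.

**Lemma 3.** *Let $L\ge1$, $\ell=\min(1,\omega\sqrt L)$ and $d(L)=L/\ell$. Suppose $L\le c_0m\ell$, where $c_0$ is a small absolute constant. There is a space of dimension at most $Cd(L)$ that approximates every $h\in\mathcal H$ uniformly on $I$ within $e^{-L}\|h\|_{\mathcal H}$. Moreover,*
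$$\|h\|\le Ce^{CL^2/(m\ell)}\big(\|h\|_m+e^{-L}\|h\|_{\mathcal H}\big).$$

*Proof.* Split $I$ into blocks of between $m_0=\lceil m\ell\rceil$ and $2m_0$ consecutive bins. On each block use Lemma 1(a) with $M=\lceil C_0L\rceil$ and $C_0$ large. For small $c_0$ we have $M\le m_0/2$. Apply Theorem 1(b) and (5) on each block, and sum. □

Put $L_*=\min\{m^{1/2},(m\omega)^{2/3}\}$. Then
$$L^2/(m\ell)\le\max\{1,(L/L_*)^2\},\qquad d(L_*)=\max\{m^{1/2},(m/\omega^2)^{1/3}\}. \tag{15}$$

**Lemma 4.** *Let $m^{-1+\varepsilon}\le\omega\le\omega_0$, with $m$ large, and let $\Delta=\sup_{\mathcal W^k}\|S\bar f-f\|$. The following hold for every $\lambda$.*

*(a) If every $Sv$ is within $\theta\|v\|_m$ of a fixed space of dimension $d\ge1$, then $\Delta\ge cd^{-k}-C\theta$.*

*(b) $\Delta\ge cm^{-k}\|S\|-1$, where $\|S\|$ is the operator norm.*

*(c) $\Delta\ge cm^{-2}$.*

*Proof.* (a) Some nonzero trigonometric polynomial $f$ of degree at most $d$ is orthogonal to the space. Scaled to Sobolev norm one, it has $\|f\|\ge cd^{-k}$, and $\|S\bar f-f\|\ge\|f\|-C\theta$.

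(b) Place in each bin a multiple of a smooth nonnegative bump that equals one on the middle half. This realizes any $v$ as the expected bin means of a function with Sobolev norm at most $Cm^k\|v\|_m$.

(c) Suppose first that $\lambda<m^{-10}$. Fix a nonzero band-limited Schwartz function $f\in\mathcal W^k$. Then $\|\bar f\|_{\mathcal H}^2\le C/\omega$. By (2) and Lemma 3 with $L=\log^2m$, we get $\|S\bar f-\bar f\|=O(m^{-4})$. Since $\bar f-f=\varsigma^2f''/2+O(m^{-4})$, the claim follows.

Suppose next that $\lambda\ge m^{-10}$. Fix a nonzero smooth $f\in\mathcal W^k$ supported in $(-\frac12,\frac12)$. The function $S\bar f$ is a combination of Gaussians whose coefficients have absolute sum at most $C/\lambda$. As $m\omega\ge m^\varepsilon$, the midpoint rule integrates $fS\bar f$, $f^2$ and $\bar f^2$ with errors smaller than any power of $1/m$. Also, $\|\bar f\|^2=\|f\|^2-\varsigma^2\|f'\|^2+O(m^{-4})$ and $\|S\bar f\|_m\le\|\bar f\|_m$. Together these give $\langle f-S\bar f,f\rangle\ge cm^{-2}$. □

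**Proof of Theorem 4:** *Lower bound.* The term $n^{-2k/(2k+1)}$ is the classical minimax bound (Tsybakov 2009). For bounded $m$, a function with vanishing bin means gives a constant lower bound, so let $m$ be large. Lemma 4(c) gives the term $m^{-4}$.

Put $M=\lceil C_1\sqrt{m\log m}\rceil$. If $\lambda\ge M^{-3M}$, then (2) and Lemma 1(a) place $Sv$ within $e^{CM}M^{-M/2}\|v\|_m$ of $\mathcal P_{4M}$. Lemma 4(a) gives $\Delta\ge cM^{-k}$, as required.

If $\lambda<M^{-3M}$, take $g=wq_{M-1}$ and $h=g-Sg$. By Theorem 1(b), (5) and (3), $\|g\|_{\mathcal H}\le e^{CM}M^{M/2}$. By (2) and Lemma 1(a), both $\|h\|_m$ and the uniform distance from $h$ to $\mathcal P_{2M}$ are at most $e^{CM}M^{-M/2}$. Theorem 1(b) then gives $\|h\|=o(1)$.

On the other hand, $\|g\|_m\le1$ and $\|g\|\ge cq_{M-1}(1)/M\ge cM^{-3/2}\Gamma_{M-1}^{1/2}$. For large $C_1$ this forces $\|S\|\ge m^{k+1}$, and Lemma 4(b) gives $\Delta\ge1$.

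*Upper bound.* Let
$$N=\big\lfloor\min\{n^{1/(2k+1)},\tfrac14\sqrt{m\log m}\}\big\rfloor,\qquad N_\pm=N\pm\lceil\sqrt N\rceil .$$
We may assume that $N$ is large, since otherwise letting $\lambda\to\infty$ suffices. We find $\lambda$ with $\|S\|_{HS}^2\le CN$ and $\|S\bar f-\bar f\|\le CN^{-k}$, which proves the theorem.

*Step 1: a weighted basis.* For the space $\mathcal P_{N_++1}$ we have $u=O(\log N)$, $u/m\le N^{-2+o(1)}$ and $\Gamma\le N^{1/8+o(1)}$. Since $w$ is bounded above and below, Theorem 1(b) gives
$$\|g\|^2\le C\|g\|_m^2+N^{-2+o(1)}\max_{\rm edge}g^2,\qquad g\in w\mathcal P_{N_++1}. \tag{16}$$
Let $\varphi_l=w\tilde q_l$ be orthonormal for $\|\cdot\|_m$, where $\tilde q_l$ has degree $l$ and leading coefficient $\alpha_l>0$.

We use Korous's argument (Szegő 1975, Theorem 7.1.3). With $K_l(x,t)=\sum_{j<l}q_j(x)q_j(t)$, orthogonality gives
$$\tilde q_l(x)=\langle\tilde q_l,q_l\rangle_m\,q_l(x)+\big\langle\tilde q_l,\ K_l(x,\cdot)\{1-w^2/w(x)^2\}\big\rangle_m .$$
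The Christoffel–Darboux formula and the Lipschitz continuity of $w^2$ yield $|\varphi_l|\le C(|q_l|+|q_{l-1}|)$ on $I$. By Proposition 1 and (16),
$$\max_{\rm edge}\varphi_l^2\le N^{5/4},\qquad\|\varphi_l\|\le C\qquad(l\le N_+). \tag{17}$$

*Step 2: the smoother is nearly a projection.* Put $s_l=\sqrt{l!}\,\omega^l\alpha_l$. Recurrence coefficients of a measure on $I$ are at most one, so $s_{l+1}/s_l\ge\omega\sqrt{l+1}$. The zeros of $\tilde q_l$ lie in $I$, so (3) gives
$$\|\varphi_l\|_{\mathcal H}^2\le s_l^2\sum_i\binom li\frac{\omega^{-2i}}{i!}\le s_l^2e^{C\sqrt{l+1}} . \tag{18}$$
For $h\in\mathcal H$, (3) and the Cauchy–Schwarz inequality give, on $I$,
$$\frac{|(h/w)^{(l)}|}{l!}\le\frac{\|h\|_{\mathcal H}}{\sqrt{l!}\,\omega^l}\Big\{\sum_j\binom{l+j}j\frac{\omega^{-2j}}{j!}\Big\}^{1/2}\le\frac{e^{C\sqrt{l+1}}\|h\|_{\mathcal H}}{\sqrt{l!}\,\omega^l}.$$
Interpolating $h/w$ at the zeros of $\tilde q_l$ therefore produces $h_l\in w\mathcal P_l$ with
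$$|h-h_l|\le e^{C\sqrt{l+1}}s_l^{-1}\|h\|_{\mathcal H}\,|\varphi_l|. \tag{19}$$

Choose $\lambda=s_N^{-2}$. Both $s_{N_+}/s_N$ and $s_N/s_{N_-}$ exceed $e^{c\sqrt N\log N}$. Call an operator negligible if its norm is smaller than every power of $1/N$. Let $\Pi$ be the $\|\cdot\|_m$ projection onto $w\mathcal P_{N_-}$.

By (2) and (19), $S$ maps into $w\mathcal P_{N_+}$ up to an error that is negligible in both norms. By (2) and (18), $ES\Pi-\Pi$ is negligible on $\mathbb R^m$. By symmetry, so is $\Pi ES-\Pi$. In view of (17),
$$Sv=\Pi v+\sum_{N_-\le l<N_+}\zeta_l(v)\varphi_l+S_0v,\qquad\sum_l\zeta_l(v)^2\le4\|v\|_m^2, \tag{20}$$
where $S_0$ is negligible in $L^2$. The map $g\mapsto Sg-g$ is also negligible on $w\mathcal P_{N_-}$. Since $m\le N^C$, (17) and (20) give $\|S\|_{HS}^2\le CN$.

*Step 3: the bias.* Apply Lemma 1(c) to $\bar f/w$, and write $\bar f=g+r$ with $g\in w\mathcal P_{N_-}$. By (14) and $1-c_j^2\ge1/m$,
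$$\|r\|+\|r\|_m\le CN^{-k},\qquad\|r/\sqrt{1-x^2}\|_m^2\le CuN^{-2k}.$$
It remains to bound $\|Sr\|$. By (16), it suffices to show that the first two terms of (20), with $v=r$, have squares at most $CN^{7/4-2k}$ on the edge.

The second term has $O(\sqrt N)$ summands, so this follows from (17) and the Cauchy–Schwarz inequality. For the first, let $K(x,t)=\sum_{l<N_-}\varphi_l(x)\varphi_l(t)$, and take $x$ in the right edge. The Christoffel–Darboux formula gives
$$\frac1m\sum_j(1-c_j)K(x,c_j)^2\le|\varphi_{N_-}(x)\varphi_{N_--1}(x)|+(1-x)K(x,x)\le CN^{5/4}.$$
The Cauchy–Schwarz inequality then gives $|\Pi r(x)|^2\le CuN^{5/4-2k}$. The left edge is symmetric. □

**Proof of Theorem 5:** Since $a<b$, $L_*$ is at least a positive power of $n$. By (15), $d(L_*)=n^{\max\{b/2,(b+2a)/3\}+o(1)}$.

*Upper bound.* Choose $L\le L_*$ with $d(L)=\min\{n^{1/(2k+1)},d(L_*)\}$. The assumptions on $a$ make $L$ at least a positive power of $n$. Put $\lambda=e^{-L}$. By Lemma 3 and (2), $\|S\|\le C$ and $\|S\|_{HS}^2\le Cd(L)$. The same two results give, for every $g\in\mathcal H$,
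$$\|S\bar f-\bar f\|\le C\big(\|\bar f-g\|+\|\bar f-g\|_m+e^{-L/2}\|g\|_{\mathcal H}\big).$$

If $\omega^2L\le\log^2n$, let $g$ be the Fourier truncation of $\bar f$ at frequency $\sqrt L/\omega$. This frequency lies between $d(L)/\log n$ and $m$, and $\|g\|_{\mathcal H}^2\le C\omega^{-1}e^{L/2}$.

Otherwise $d(L)=L$. Let $M=\lceil cL/\log n\rceil$ with $c$ small, take $p\in\mathcal P_M$ from Lemma 1(c), and put $g=T_Mp$. Lemma 1(b) gives $|g-p|\le e^{-M}|p|$ and $\|g\|_{\mathcal H}\le e^{L/4}$.

In both cases (14) gives $\|S\bar f-\bar f\|\le C\{d(L)/\log n\}^{-k}$. The risk is therefore at most $n^{o(1)}\{d(L)^{-2k}+d(L)/n+m^{-2\min(k,2)}\}=n^{-\gamma+o(1)}$.

*Lower bound.* The first two terms of $\gamma$ come from the minimax bound and Lemma 4(c). For the third, fix a small $\varepsilon>0$ and put $L=L_*n^\varepsilon$. If $\lambda\ge e^{-L}$, Lemmas 3 and 4(a) give $\Delta\ge c\{n^\varepsilon d(L_*)\}^{-k}$.

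Suppose $\lambda<e^{-L}$. Put
$$M=\lceil L_*n^{\varepsilon/4}\rceil,\qquad m_1=\min\{m,\lceil C_2m\omega\sqrt M\rceil\}.$$
Then $M\le m_1$ and $M^2/m_1\ge cn^{3\varepsilon/8}$. Let $q$ be the polynomial $q_{M-1}$ for $m_1$ bins, transplanted to the last $m_1$ bins of $I$, and let $\Gamma$ be the corresponding product. By (5), $\exp(cn^{3\varepsilon/8})\le\Gamma\le4^M$. Put $g(x)=w(x-1)q(x)$.

On those bins, Proposition 1 gives $|q|\le n^C\sqrt\Gamma$ and $q(1)\ge n^{-C}\sqrt\Gamma$. Markov's inequality then yields $\|g\|\ge n^{-C}\sqrt\Gamma$. Together with (3), it also yields $\|g\|_{\mathcal H}\le e^{CM\log n}$.

At a point of $I$ to the left of those bins, write $1-x=2sm_1/m$ with $s>1$. Chebyshev's growth bound gives
$$|g(x)|\le n^C2^M(4s)^Me^{-2C_2^2Ms^2}\le1$$
when $C_2$ is large. Hence $\|g\|_m^2\le2$.

By (2), (15) and Lemma 3,
$$\|g-Sg\|\le C\exp(Cn^{2\varepsilon}-L/2+CM\log n)\to0 .$$
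So $\|S\|$ exceeds every power of $n$, and Lemma 4(b) gives $\Delta\ge1$. Letting $\varepsilon\to0$ completes the proof. □
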